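# 3D Directed Formation Control using Bispherical Coordinates: An Elementary Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary analysis of the 3D formation controller of Mirzaeedodangeh, Mehdifar, and Dimarogonas, for single integrators on acyclic triangulated graphs with a nondegenerate target. In a frame attached to a follower's neighbors, each formation error obeys a scalar equation driven by one drift vector. This replaces the cascade theorem, the Lyapunov functions, and the error Jacobians of the original proof. For all positive gains, the target is stable, and every solution that exists for all time and starts with the first two agents apart converges exponentially. For almost every initial condition, neighbors do not collide before the first time, if any, at which a follower lands on the line through its first two neighbors. Such landings make the original theorem false for some gains, as a five-agent example shows. Under an explicit gain inequality, which is vacuous for at most four agents, we obtain almost global asymptotic stability and, for almost every initial condition, collision avoidance between neighbors for all time.

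## I. Introduction

Formation controllers are usually classified by the variables that the agents sense and regulate [1]. Coordinate-free schemes, which use distances or angles, need no common reference frame. Many of them, however, converge only locally, because their constraints are also met by unwanted shapes.

Orthogonal error variables offer a remedy on directed leader-follower graphs. They were used for distance-based formations in [2], and for planar formations in bipolar coordinates in [3]. More recently, [4] interpreted the planar bipolar law as a gradient descent in a metric of the follower, and [5] obtained local stabilization in 3D from signed dihedral angles.

The closest work is [6], which introduced the bispherical controller studied here. Its Theorem 1 asserts that, for arbitrary positive gains, neighbors never collide and the formation errors are almost globally asymptotically stable (a-GAS). The proof computes the error Jacobians, finds a Lyapunov function for each unforced subsystem, and applies the cascade theorem of [7], which rests on chain recurrence and stable manifolds. We know of no other proof. That argument leaves three points open:

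- The boundedness of trajectories required by [7] is asserted without proof.
- The discontinuities of the controller are not treated.
- The collision argument covers only two of a follower's three neighbors.

In this work, we obtain stability and convergence from a scalar comparison. The motion of a follower's neighbors enters its error dynamics through a single drift vector. This drift decays exponentially, because the neighbors slow down exponentially while the follower recedes at most linearly. The argument covers every graph, target, and gain admitted in [6], and every solution on $[0,\infty)$ whose first two agents start apart.

We then treat existence of solutions and collisions on all edges. Here the statement of [6] cannot be proved as printed, because it is false in two respects. First, collisions occur from some nondegenerate initial conditions. Second, for some gains, an open set of initial conditions drives a follower onto the line through its first two neighbors, where the solution ends. We show that, for almost every initial condition, such a landing is the only possible failure, and that a gain inequality excludes it.

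Several ideas are borrowed. The induction over agents follows [2], [6], and the use of a bounded distance ratio to exclude collisions comes from [3], [6]. Balancing exponential decay against limited growth is classical for cascades [8], [7, Theorem 2]. The volume argument for avoiding a set of codimension two adapts an idea known for measure-preserving flows [9].

## II. Problem Formulation

Consider $n\ge3$ agents with dynamics

$$\dot p_m=u_m,\qquad p_m\in\mathbb R^3,\quad m=1,\dots,n, \tag{1}$$

and write $p_{ji}=p_i-p_j$. An edge $(j,i)$ of the sensing graph $\mathcal G=(\mathcal V,\mathcal E)$ means that $i$ is a neighbor of $j$.

**Assumption 1.** Agents 1, 2, and 3 have zero, one, and two neighbors, respectively, and every other agent has three. Each edge points to the smaller index. Any two neighbors of an agent are joined by an edge.

The goal is convergence to a prescribed shape, up to rotation and translation, with $p_{ji}\ne0$ on all edges.

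Let $\Omega_l\subset\mathbb R^{3l}$ be the set of configurations of agents $1,\dots,l$ in which $p_1\ne p_2$ and no three mutually adjacent agents are collinear. It is open and has full Lebesgue measure. Every edge lies in a triangle, so neighbors are distinct in $\Omega_n$.

Since the controller is discontinuous, a *solution* means a Carathéodory solution: a locally absolutely continuous curve along which, at almost every time, the inputs are defined and (1) holds. By a-GAS we mean that zero error is stable and that, from almost every initial condition, solutions exist for all time and their errors tend to zero. The letter $C$ denotes constants that may change from line to line.

## III. Bispherical Coordinate System

### A. Bispherical Coordinates

Let agent $l\ge4$ have neighbors $i<j<k$. We call $p_i,p_j$ its *foci* and the line through them its *axis*. Its *cut* $H_l$ is the closed half-plane that is bounded by the axis and contains $p_k$.

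Let $\hat X_l$ be the unit vector from $p_i$ to $p_j$. Let $\hat Y_l$ be the unit normal to the axis that points into $H_l$, and let $\hat Z_l=\hat X_l\times\hat Y_l$. Put

$$c_l=\tfrac12(p_i+p_j),\qquad a_l=\tfrac12\|p_{ji}\|,\qquad A_l=a_l\,[\hat X_l\ \ \hat Y_l\ \ \hat Z_l].$$

The three coordinates of agent $l$ are:

- the angle $\xi_l\in[0,\pi]$ subtended at $p_l$ by the foci;
- the logarithmic ratio $\eta_l=\ln(\|p_{li}\|/\|p_{lj}\|)$;
- the azimuth $\varphi_l\in[0,2\pi)$ about the axis, measured from $\hat Y_l$ toward $\hat Z_l$.

They determine the position through the classical formula [10]

$$p_l=c_l+A_ly_l,\qquad y_l=\frac{(\sinh\eta_l,\ \sin\xi_l\cos\varphi_l,\ \sin\xi_l\sin\varphi_l)^\top}{\cosh\eta_l-\cos\xi_l}. \tag{2}$$

This maps $(0,\pi)\times\mathbb R\times(0,2\pi)$ diffeomorphically onto $\mathbb R^3\setminus H_l$. As in [6], we set $\varphi_l=0$ on $H_l$, including the axis. If the three neighbors are collinear, we set $\varphi_l=0$ and let $\hat Y_l$ be any unit normal to the axis.

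Agent 3 has foci $p_1,p_2$ and uses only $\xi_3,\eta_3$. Its cut $H_3$ is defined to be its axis. For $l=3$, all terms and conditions below that involve an azimuth error or target are omitted.

### B. Desired Formation Characterization

The target is given by $d_{21}^*>0$ and

$$\xi_l^*\in(0,\pi),\qquad \eta_l^*\in\mathbb R,\qquad \varphi_l^*\in(0,\pi)\cup(\pi,2\pi).$$

These are the values allowed in [6, Eq. (10)], where the desired signed volumes are nonzero.

Applying (2) to one agent after another shows that $\|p_{21}\|$ and the coordinates determine the configuration continuously, up to rotation and translation. Their convergence therefore implies convergence of all distances and signed volumes.

The same induction shows that, in the target, each agent $l\ge4$ forms a nondegenerate tetrahedron with its neighbors. Hence the target lies in $\Omega_n$, and no agent of the target is in its cut.

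### C. Bispherical Coordinates Basis Vectors

We drop the index $l$ when it is clear. Let $\hat\rho=\cos\varphi\,\hat Y+\sin\varphi\,\hat Z$ be the radial unit vector. For agent 3, $\hat\rho$ points from the axis to $p_3$, and is any unit normal if $p_3$ is on the axis. The orthonormal bispherical basis is

$$\hat\xi=f_1\hat X+f_2\hat\rho,\qquad \hat\eta=-f_2\hat X+f_1\hat\rho,\qquad \hat\varphi=\hat X\times\hat\rho, \tag{3}$$

where

$$f_1=\frac{-\sinh\eta\sin\xi}{\cosh\eta-\cos\xi},\qquad f_2=\frac{\cosh\eta\cos\xi-1}{\cosh\eta-\cos\xi}.$$

On the axis $f_1=0$, with $f_2=1$ at $\xi=0$ and $f_2=-1$ at $\xi=\pi$. Differentiating $y$ in (2) gives

$$A\,dy=\frac{\hat\xi\,d\xi+\hat\eta\,d\eta}{h}+\rho\,\hat\varphi\,d\varphi,\qquad h=\frac{\cosh\eta-\cos\xi}{a},\quad \rho=\frac{\sin\xi}{h}. \tag{4}$$

Here $\rho$ is the distance from the agent to its axis.

## IV. The Controller

### A. Formation Errors

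The errors are

$$e_d=\|p_{21}\|^2-d_{21}^{*2},\qquad e_{\xi_l}=\xi_l-\xi_l^*,\qquad e_{\eta_l}=\eta_l-\eta_l^*,\qquad e_{\varphi_l}=\varphi_l-\varphi_l^*.$$

Let $e_l$ collect the errors of agent $l$, with $e_2=e_d$, and let $e=(e_2,\dots,e_n)$.

### B. Control Law and Stability Analysis

The controller of [6], with positive gains, is

$$u_1=0,\qquad u_2=\kappa_2e_dp_{21},\qquad u_l=-\kappa_le_{\xi_l}\hat\xi_l-\lambda_le_{\eta_l}\hat\eta_l-\gamma_le_{\varphi_l}\hat\varphi_l\quad(l\ge3). \tag{5}$$

Agent 2 moves on a fixed line through $p_1$. We may therefore use a constant frame $\hat X_3,\hat Y_3,\hat Z_3$ in (2).

If $\|p_i\|,\|p_j\|\le M$ and $\|p_l\|>2M$, then $|\eta_l|\le\ln3$, so $u_l$ is bounded there. Thus a follower whose foci remain bounded satisfies

$$\|p_l(t)\|\le C(1+t). \tag{6}$$

**Lemma 1.** *Suppose that the neighbors of agent $l\ge3$ are distinct and, if $l\ge4$, not collinear. Define the drift $w_l=\dot c_l+\dot A_ly_l$. Then $A_l\dot y_l=u_l-w_l$, and*

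$$\dot e_\xi=h(-\kappa e_\xi-\hat\xi^\top w),\qquad \dot e_\eta=h(-\lambda e_\eta-\hat\eta^\top w),\qquad \dot e_\varphi=\frac{-\gamma e_\varphi-\hat\varphi^\top w}{\rho}. \tag{7}$$

*The first two equations hold off the axis, and the third off the cut. While the neighbors stay, up to rigid motions, in a compact set of such configurations,*

$$\|w_l\|\le C\,(1+\|p_l-c_l\|)\max_{m<l}\|\dot p_m\|. \tag{8}$$

*Proof.* Differentiate $p_l=c_l+A_ly_l$ and take components using (4). For $l\ge4$, the bound holds because $c_l$ and $A_l$ are smooth functions of the neighbors' positions that move with them under rigid motions. For $l=3$, it follows from $w_3=\dot c_3+(\dot a_3/a_3)(p_3-c_3)$. ∎

**Lemma 2.** *Let $\dot x=g(t)(-\mu x+\delta(t))$, where $\mu>0$ and $g$ is positive and continuous.*

*(i) If $|\delta|\le\mu r$, then every interval containing $[-r,r]$ is forward invariant.*

*(ii) If $0<g_0\le g\le g_1$ and $\delta$ decays exponentially, then so does $x$.*

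*Proof.* For (i), note that $x\dot x<0$ when $|x|>r$. For (ii), variation of constants gives

$$|x(t)|\le \exp(-\mu g_0(t-t_0))\,|x(t_0)|+g_1\int_{t_0}^t\exp(-\mu g_0(t-s))\,|\delta(s)|\,ds.\qquad∎$$

We can now state the corrected form of [6, Theorem 1].

**Theorem 1.** *Consider (1) and (5) under Assumption 1, with a target as in Section III-B and arbitrary positive gains.*

*(a) Zero error is stable. If $\|e(0)\|$ is small enough, the solution exists for all $t\ge0$, stays in $\Omega_n$, and satisfies $\|e(t)\|\le C\|e(0)\|$.*

*(b) Along every solution on $[0,\infty)$ with $p_1(0)\ne p_2(0)$, the errors and velocities tend to zero exponentially.*

*(c) For almost every $p(0)$, the solution exists, is unique, and stays in $\Omega_n$ on an interval $[0,T)$, where either $T=\infty$ or some follower reaches its axis at time $T$. In particular, $p_{ji}(t)\neq0$ for all $(j,i)\in\mathcal E$ and $t<T$.*

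*(d) Suppose that every agent $l\ge5$ whose foci are not agents 1 and 2 satisfies*

$$\gamma_l\le\kappa_l\min\{\xi_l^*,\ \pi-\xi_l^*\}. \tag{9}$$

*Then $T=\infty$ for almost every $p(0)$. Hence the errors are a-GAS, and for almost every $p(0)$ neighbors never collide.*

*Proof of (a).* Choose $\varepsilon>0$ so that the configurations with $\|e\|\le\varepsilon$ form, up to rigid motions, a compact subset of $\Omega_n$ with no agent in its cut. On this set the closed loop is smooth and $\|u_m\|\le C\|e_m\|$. As long as the solution remains in it, (7), (8), and Lemma 2(i) give

$$\sup_t\|e_l(t)\|\le C\Big(\|e_l(0)\|+\max_{2\le m<l}\ \sup_t\|e_m(t)\|\Big).$$

Also $\dot e_d=-2\kappa_2\|p_{21}\|^2e_d$, so $|e_d|$ does not increase. Induction on $l$ yields $\|e(t)\|\le C\|e(0)\|$. If $C\|e(0)\|<\varepsilon$, the solution never leaves the set, and its bounded speed ensures that it exists for all time.

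*Proof of (b).* By the equation for $e_d$, the distance $\|p_{21}\|$ stays between its positive initial value and $d_{21}^*$. Hence $e_d$ and $\dot p_2$ decay exponentially.

Let $l\ge3$, and suppose that the errors and velocities of all earlier agents decay exponentially. Those agents then converge to a copy of their part of the target, so (8) holds for large $t$.

*The drift vanishes.* By (6) and (8), $w_l$ decays exponentially. Fix a time $t_0$ after which (8) holds and

$$\|w_l\|\le\tfrac12\min\{\kappa\xi^*,\ \kappa(\pi-\xi^*),\ \gamma\varphi^*,\ \gamma(2\pi-\varphi^*)\}. \tag{10}$$

*The agent cannot stay in its cut.* Let $l\ge4$. If $p_l\in H_l$ for all $t\ge t_0$, the third component of $y_l$ vanishes identically. Lemma 1 then gives $\hat Z^\top w_l=\hat Z^\top u_l=\gamma\varphi^*$, contradicting (10). For $l=3$, the cut is a fixed line, on which $u_3$ has the nonzero normal component $\kappa|e_\xi|\hat\rho$. In both cases we may increase $t_0$ so that $p_l(t_0)\notin H_l$.

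*The agent converges.* Apply Lemma 2(i) to each equation in (7). By (10), the coordinates remain in a compact box inside $(0,\pi)\times\mathbb R\times(0,2\pi)$, so the agent never returns to its cut. On this box, $h$ and $1/\rho$ lie between positive constants. Lemma 2(ii) shows that $e_l$ decays exponentially, and by (5) so does $\dot p_l$. This completes the induction.

*Proof of (c).* The first $l$ agents form a closed system. Let $U_l\supset\Omega_l$ be the set of their configurations in which the first $l-1$ agents are in $\Omega_{l-1}$ and $p_l$ is off its axis. On $U_l$, the vector field is smooth except across the hypersurfaces $\Sigma_m=\{p_m\in H_m\}$, $4\le m\le l$.

Call a solution of this subsystem *regular* if it starts off these hypersurfaces, stays in $\Omega_l$, and meets them only transversally, one at a time, and finitely often on compact time intervals. Let $[0,T_l)$ be its maximal interval of regularity. For almost every initial condition,

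$$\infty=T_2\ge T_3\ge\dots\ge T_n>0.$$

Lemma 3 in the Appendix shows that regular solutions are unique. It also shows that, outside a null set of initial conditions, a solution with $T_l<\infty$ has no limit in $U_l$ as $t\to T_l$.

Discard these null sets and put $T=T_n$. If $T<\infty$, choose $l$ with $T=T_l<T_{l-1}$. On $[0,T]$, the earlier agents stay in a compact subset of $\Omega_{l-1}$ and have bounded speeds. By (6) and (8), $p_l$ and $w_l$ are bounded. Lemma 2(i) then bounds $\eta_l$, and hence $u_l$.

Thus $p_l$ has a limit at $T$. This limit is not a focus, because $\eta_l$ is bounded. It lies on the axis, because the limiting configuration is not in $U_l$.

*Proof of (d).* Consider the agent $l$ just found. If its foci are agents 1 and 2, its axis is fixed. By (3), $\dot\rho=\hat\rho^\top u_l$ then tends to $\kappa\xi^*$ or $\kappa(\pi-\xi^*)$ as $t\to T$. Both limits are positive, which is incompatible with $\rho\to0$.

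Otherwise (9) holds. Exhaust $\Omega_{l-1}$ by compact sets $Q_M$, $M\in\mathbb N$, and define

$$K_M=\{(p_1,\dots,p_{l-1})\in Q_M,\ \ \|p_l\|\le M,\ \ |\eta_l|\le M\}.$$

Let $S_M\subset\mathbb R^{3l}$ be the set of initial conditions whose regular solution stays in $K_M$ and has $\rho_l\to0$ at a time $T_l\le M$. By the bounds in (c), it suffices to show that each $S_M$ is null.

The divergence formula in orthogonal coordinates, with the scale factors $1/h,\ 1/h,\ \rho$ from (4), gives

$$\operatorname{div}_{p_l}u_l=h\,\frac{b(\xi)}{\sin\xi}-(\kappa+\lambda)h+\frac2a\big(\kappa e_\xi\sin\xi+\lambda e_\eta\sinh\eta\big),$$

where $b(\xi)=-\kappa(\xi-\xi^*)\cos\xi-\gamma$. Condition (9) says that $b(0)\ge0$ and $b(\pi)\ge0$. Since $b$ is smooth, it follows that $b\ge-C\sin\xi$.

On $K_M$, the factor $h$, the other terms, and the divergences of the earlier agents are bounded. The divergence of the subsystem is therefore at least $-C$ there, off the hypersurfaces. Lemma 3(i) and a change of variables at each time $t$ give

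$$\int_{S_M}\int_0^{T_l}\frac{dt}{\rho_l(t)}\,dp(0)\ \le\ M\exp(CM)\int_{K_M}\frac{dp}{\rho_l}\ <\ \infty.$$

The countably many crossing times of each solution do not affect the left side. The last integral is finite because the reciprocal of the distance to a line is locally integrable in $\mathbb R^3$.

On the other hand, speeds are bounded in $K_M$ and $a_l$ is bounded below, so $\rho_l(t)\le C(T_l-t)$. The inner integral on the left is therefore infinite at every point of $S_M$. Hence $S_M$ is null. Together with (a)–(c), this proves (d). ∎

**Remark 1.** The proof of (b) uses the direction of $u_l$ on the cut only to show that the agent leaves it. It therefore also applies to Filippov solutions [11]. Every such solution on $[0,\infty)$ with $p_1(0)\ne p_2(0)$ converges exponentially, unless some follower stays in its cut from some time on.

**Remark 2.** Condition (9) matters only on the axis. The proofs remain valid if $\gamma_l$ is a smooth positive function of $\xi_l\in[0,\pi]$: use its minimum in (10), and take $g=\gamma/\rho$ and $\mu=1$ in Lemma 2. Part (d) then needs only $\gamma_l(0)\le\kappa_l\xi_l^*$ and $\gamma_l(\pi)\le\kappa_l(\pi-\xi_l^*)$. Thus any given gains yield all conclusions of (d) once $\gamma_l$ is lowered for $\xi_l$ in arbitrarily small neighborhoods of $0$ and $\pi$.

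## V. Counterexamples

Two examples with $n=5$ show that the statement of [6] needs both corrections.

**Example 1 (a collision).** Let agent 5 have neighbors $1,2,4$. Set all gains to 1 and $d_{21}^*=2$, and start agents 1–3 at their targets. Take

$$\xi_4^*=\xi_5^*=\pi/2,\qquad \eta_4^*=\eta_5^*=0,\qquad \varphi_4^*=3\pi/2,\qquad \varphi_5^*=\pi/4.$$

Let $\varphi_4(0)=\pi/2$ and let all other initial errors vanish, so that $p(0)\in\Omega_5$. Agents 4 and 5 move on the same unit circle, with

$$\dot e_{\varphi_4}=-e_{\varphi_4},\qquad \dot e_{\varphi_5}=-e_{\varphi_5}-\dot\varphi_4.$$

Hence $\varphi_5(t)=\pi(1/4-t\exp(-t))$ until this value reaches zero, which happens before $t=1$. At that moment $p_5=p_4$. Collision avoidance therefore cannot hold for all initial conditions in $\Omega_n$, even under the hypothesis of (d).

**Example 2 (failure on an open set).** Let agent 5 have neighbors $1,3,4$. Consider the configuration $\bar p$ given by

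$$p_1=(-1,0,0),\quad p_2=(1,0,0),\quad p_3=(0,1,0),\quad p_4=(-1,0,-1),\quad p_5=\tfrac12(p_1+p_3).$$

Choose the targets of agents 2 and 4 so that their errors vanish at $\bar p$. Set

$$\xi_3^*=\pi/3,\qquad \eta_3^*=\eta_5^*=0,\qquad \xi_5^*=\varphi_5^*=\pi/2.$$

Take $\kappa_3=24\sqrt2/\pi$, $\kappa_5=2/\pi$, $\gamma_5=4$, and all other gains equal to 1. At $\bar p$ we have $\dot p_3=(0,4\sqrt2,0)$ and

$$\hat X_5=\tfrac{(1,1,0)}{\sqrt2},\qquad \hat Y_5=(0,0,-1),\qquad \hat Z_5=\tfrac{(-1,1,0)}{\sqrt2},\qquad w_5=2\hat X_5+2\hat Z_5.$$

Write $\rho=\rho_5$ and $\theta=e_{\varphi_5}\in[-\pi/2,3\pi/2)$. Off the cut, Lemma 1 gives

$$\dot\rho=1-2\cos\theta+o(1),\qquad \rho\dot\theta=-4\theta+2\sin\theta+o(1),$$

uniformly as $p\to\bar p$. The second equation points inward at both ends of the range of $\theta$. Thus, near $\bar p$, the cut can be entered only through the axis. On the cut, including the axis,

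$$\hat Z_5^\top(u_5-w_5)=2\pi-2+o(1)\ne0,$$

so a solution spends zero time there.

Let $V=\rho(1+\theta^2)$. The inequalities $1-2\cos\theta\le\min\{\theta^2-1,\,3\}$ and $\theta\sin\theta\le\theta^2$ give, off the cut,

$$\dot V\le(\theta^2-1)+3\theta^2-8\theta^2+4\theta^2+o(1)=-1+o(1).$$

Fix a neighborhood of $\bar p$ in which these signs hold and $\dot V\le-1/2$. Speeds are bounded there. Hence every solution starting close enough to $\bar p$ reaches the axis before it can leave the neighborhood.

The solution cannot then leave the axis, since $V$ would have to increase from zero. It cannot stay on the axis either, since it spends zero time in the cut. Thus *an open set of initial conditions has no solution on $[0,\infty)$*.

Admitting Filippov solutions does not restore a-GAS. On the open segment between $p_1$ and $p_3$, the admissible normal velocities of agent 5 form the closed convex hull $D$ of the vectors $\hat\rho-4\theta\hat\varphi$. In $(\hat Y_5,\hat Z_5)$ components, the azimuths $0,\pi,2\pi$ give the points

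$$(1,2\pi),\qquad(-1,2\pi),\qquad(1,-6\pi).$$

So $\{0\}\times[-6,6]$ lies in the interior of $D$.

When agents 1–4 start from $\bar p$, only agent 3 moves. It travels along the second coordinate axis with speed at most $4\sqrt2<6$, and $\hat Y_5$ stays constant. Every point of the segment therefore has normal velocity in $\{0\}\times[-6,6]$. For nearby initial conditions, these velocities remain in $D$ for all time, by continuous dependence on a finite interval and Theorem 1(a), (b) for the first four agents.

After landing, agent 5 may therefore slide on the segment forever. The equation for $e_\eta$ in (7) still holds there and keeps it away from the foci. This Filippov solution has $\xi_5=\pi\ne\xi_5^*$ from the landing on.

## VI. Conclusion

One drift identity and one scalar comparison give, for all positive gains, stability of the target and exponential convergence of every solution on $[0,\infty)$ whose first two agents start apart. For almost every initial condition, the only remaining obstruction to collision-free convergence is a landing on an axis. Such landings refute the unrestricted statement of [6], and (9) confines them to a null set of initial conditions. We do not claim that (9) is necessary for each individual target. When it fails, we make no claim about collisions after a landing.

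## Appendix: Crossing the Cuts

We use three classical facts.

- *Liouville's formula.* The Jacobian determinant of a smooth flow is the exponential of the time integral of the divergence.
- *The saltation formula* [12]. Suppose that an orbit crosses a hypersurface with normal $N$, where the field switches from $f_{\rm in}$ to $f_{\rm out}$ and $(N^\top f_{\rm in})(N^\top f_{\rm out})>0$. The flow past the crossing is smooth in the initial condition. Its derivative acquires the factor $I+(f_{\rm out}-f_{\rm in})N^\top/(N^\top f_{\rm in})$, whose determinant is $N^\top f_{\rm out}/N^\top f_{\rm in}$.
- *Sard's theorem* [13]. The critical values of a smooth map form a null set.

Fix $l\ge3$. Let $\Phi_t$ be the time-$t$ map of the regular solutions of the first $l$ agents. We define it where $t<T_l$ and the solution is off all the hypersurfaces $\Sigma_m$ at time $t$.

**Lemma 3.** *For arbitrary positive gains, the following hold.*

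*(i) A regular solution is the only solution with its initial condition on $[0,T_l)$. The map $\Phi_t$ is an injective local diffeomorphism on an open set, and*

$$\det D\Phi_t\ \ge\ \exp\int_0^t\sum_{m\le l}\operatorname{div}_{p_m}u_m\,ds.$$

*(ii) The initial conditions for which $T_l<\infty$ and the regular solution has a limit in $U_l$ at $T_l$ form a null set.*

*Proof.* (i) Near a point of $\Sigma_m$, the input $u_m$ has two smooth branches, obtained by continuing $\varphi_m$ through $0$ and through $2\pi$. Let $\nu_0$ and $\nu_{2\pi}$ be the resulting values of $\dot\varphi_m$. By (7),

$$\nu_0-\nu_{2\pi}=2\pi\gamma_m/\rho_m>0. \tag{11}$$

A transversal arrival at $\varphi_m=2\pi$ has $\nu_0>\nu_{2\pi}>0$. A transversal arrival at $\varphi_m=0$ has $\nu_{2\pi}<\nu_0<0$. In either case both branches cross in the same direction, and the value of the field on $\Sigma_m$ belongs to one of them. Locally, every solution therefore meets $\Sigma_m$ at a single instant and is unique in both time directions.

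Moreover, the outgoing normal speed exceeds the incoming one. Each saltation determinant is thus greater than 1, and Liouville's formula on the smooth arcs completes (i).

(ii) Suppose that $T_l<\infty$ and the solution tends to $q\in U_l$. We first show that it has finitely many crossings. Otherwise, let $m$ be the least index for which $\Sigma_m$ is crossed infinitely often. Then $q\in\Sigma_m$. The earlier agents eventually follow fixed smooth branches, so $\nu_0$ and $\nu_{2\pi}$ have limits at $T_l$. Near $q$, successive crossings of $\Sigma_m$ alternate in direction. This forces $\lim\nu_0\le0\le\lim\nu_{2\pi}$, contradicting (11).

The final arc is therefore an orbit of one smooth branch of the field near $q$, with local flow $\Psi$. Since the solution has no regular continuation, one of the following holds:

1. The arc is tangent at $q$ to some $\Sigma_m$.
2. The point $q$ lies in $\Sigma_m\cap\Sigma_{m'}$ for some $m<m'$.
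3. At $q$, agent $l$ lies on the line through $p_k$ and one of its foci.

The sets in cases 2 and 3 are submanifolds of $U_l$ of codimension two. In case 2, this holds because moving $p_{m'}$ alone changes $\varphi_{m'}$ and leaves $\varphi_m$ fixed.

Let $S$ be the submanifold concerned. In all three cases, the tangent space of $S$ at $q$ and the field vector fail to span $\mathbb R^{3l}$. The points of the final arc near $q$ are therefore critical values of the map $(s,z)\mapsto\Psi_{-s}(z)$, $z\in S$.

Countably many local branches and submanifolds cover all possibilities. By Sard's theorem, all these critical values lie in one null set $\mathcal N$. The initial condition belongs to $\Phi_\tau^{-1}(\mathcal N)$ for some rational $\tau$ just below $T_l$. By (i), each of these countably many preimages is null. ∎
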